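# Learning from Dependent Agents with Multiple Merging Steps: A Stability-Based Analysis for Every Bounded Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

Data collected on a network are usually neither independent nor identically distributed. Existing guarantees for such data need special structure, such as a compression scheme, uniform convergence or a uniformly stable algorithm. Without it, subsampling multiplies the sample complexity by $1/\varepsilon$. We ask whether weak dependence really has this cost, assuming only that each sample has total influence at most $C$ on the data set. 1). *Every bounded loss*: if $k$ i.i.d. samples give excess error $\varepsilon$, then $Ck\,2^{O(\sqrt{\log(1/\varepsilon)})}$ dependent samples give excess error $O(\varepsilon\log(1/\varepsilon))$. Every polynomial learning rate therefore keeps its exponent, and the factor $C$ is necessary. 2). *Uniform convergence*: the generalization error on $N$ such samples is at most a constant times the Rademacher complexity of $N/C$ points. This yields uniform convergence at the i.i.d. rate under Dobrushin's condition alone. Both results come from a stability analysis of the process that generates the data.

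## 1 Introduction

Neighboring users, sensors and patients affect one another, so their data are dependent. They also have no time order along which the dependence could be cut into blocks. Dagan, Daskalakis, Dikkala and Jayanti [2] developed learning theory for such data under Dobrushin's condition. They proved learnability for classes with compression schemes, and uniform convergence under a stronger condition on log-influences.

Learnability does not imply uniform convergence, however [3], and a general learning problem need not come with a compression scheme. Two questions remain:

> **(1)** Does every learnable problem keep its i.i.d. rate on weakly dependent data?
>
> **(2)** Is Dobrushin's condition enough for uniform convergence at the i.i.d. rate?

Our approach has parallels with the on-average stability analysis of multiple gossip steps by Li et al. [1]. They follow one replaced sample through a symmetric stochastic matrix and average over which sample was replaced, so that no agent receives much of the perturbation. They then bound generalization by stability and optimization error, and shrink the residual by repeating a mixing step $Q$ times. Their data are independent and their algorithm spreads the perturbation. Here the data spread it themselves, and we show that this too is governed by a symmetric matrix with small row sums.

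For Question 1, the answer is yes up to a subpolynomial factor. We apply $Q$ merging steps to an arbitrary i.i.d. learner. They cost a factor $64^Q$ in sample size and leave a residual of order $Q^22^{-Q^2}$ (Theorem 4). A problem with i.i.d. rate $k^{-1/2}$ then has rate $(C/N)^{1/2-o(1)}$, whereas subsampling guarantees $(C/N)^{1/3}$.

For Question 2, the answer is yes up to a universal constant (Theorem 3).

Our contributions are:

- A coupling that makes the training data independent of the test point and rarely touches any given training point.
- A reduction from dependent to i.i.d. learning for every bounded loss, with optimal dependence on $C$. The learner does not know the dependence structure.
- A Rademacher bound under Dobrushin's condition with no logarithmic factor.

## 2 Related Works

**Learning from Dependent Data.** Blocking transfers uniform convergence to mixing sequences [6]. Uniformly stable algorithms generalize on mixing sequences [7] and dependency graphs [8], and stable online learners generalize on ergodic data [9]. The closest work is [2], which treats samples with identical marginals. Its learnability bounds lose logarithmic factors, and its uniform convergence bound uses Gaussian complexity under the log-influence condition. None of these results gives the i.i.d. exponent for an arbitrary learnable problem on a network.

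**Stability and General Reductions.** Shalev-Shwartz et al. [3] characterized learnability by stability, using a learner run on a small subsample. Their Main Converse Lemma is the ancestor of our Theorem 2. A factor $1/\varepsilon$ also arises in simple reductions from transductive to agnostic PAC learning [10], and Dewasurendra [11] avoids it for multiclass classification. In property testing, dropping identical marginals can already be polynomially costly [12], so a general reduction must use the structure of learning.

On-average model stability is due to Lei and Ying [4] and was applied to gossip in [5, 1]. Our coupling combines path coupling [13] with the idea, from Stein's method, of comparing a sample to a nearby copy that is independent of one coordinate [14]. Our local step is bagging [15], and our merging step resembles the sample minmax predictor [16].

## 3 Background

### 3.1 Stability and Generalization with Dependent Agents

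Let $\ell:\mathcal H\times\mathcal Z\to[0,1]$ be a loss. A *model* is a distribution over $\mathcal H$, which we identify with its expected loss vector $g\in[0,1]^{\mathcal Z}$. The models form a convex set $\mathcal K$. For a finite nonnegative measure $\nu$ of mass $|\nu|$, write

$$\langle g,\nu\rangle=\sum_z g(z)\nu(z),\qquad \Phi(\nu)=\inf_{g\in\mathcal K}\langle g,\nu\rangle .$$

The function $\Phi$ is concave, monotone and positively homogeneous.

There are $N$ agents, and agent $j$ holds $Z_j$. The data set $S=(Z_1,\dots,Z_N)$ has an unknown joint law. Let $\mu_S$ be its empirical distribution and let $P=\mathbb E\mu_S$. The *population risk* is $R(g)=\langle g,P\rangle$, and the *excess error* of an output $g$ is $\mathbb E R(g)-\Phi(P)$.

Given $S$, let $X_0,X_1,\dots$ be independent uniform draws from the labeled points $(j,Z_j)$. Models ignore the label $j$. A *record* $y$ assigns labeled points to a finite set of positions, its *support*. We use the following notation.

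- $\pi(y)$ is the probability that $(X_t)$ agrees with $y$ on its support. By exchangeability, it depends only on the multiset of entries.
- $p(\cdot\mid y)$ is the law of one further draw, given this event.
- $y-t$ erases position $t$ if it is present, and $y+x$ adds an entry $x$.

A *rule* maps records to models.

**Definition 1 (On-average stability).** Let $g$ map records to $[-1,1]^{\mathcal Z}$ and depend only on the multiset of entries. Put

$$\mathrm{stab}_m(g)=\mathbb E\,\frac1m\sum_{t=1}^m\|g(X_{1:m})-g(X_{1:m}-t)\|_\infty .$$

### 3.2 Learning with Multiple Merging Steps

Let $A:\mathcal Z^k\to\mathcal K$ be a learner, with $k\ge1$. Fix an integer $Q\ge3$ and set

$$n=16^Qk,\qquad a=\frac{4}{32^Qk}.\tag{3.1}$$

From a rule $\varphi$ we build a rule $M\varphi$. On a record $y$ with support $I\subseteq[n]$, it takes two steps.

- **Local Step.** Let $B\varphi(y)$ be the average of $\varphi$ over all sub-records of $y$. Form $g_t=B\varphi(y-t)$ for $t\in I\cup\{0\}$. In particular, $g_0=B\varphi(y)$.
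- **Merging Step.** Let $M\varphi(y)$ minimize, over $g\in\mathcal K$,

$$\max_\theta\sum_{t\in I\cup\{0\}}\theta_t\,\sup_z\big(g(z)-g_t(z)\big),\tag{3.2}$$

where $\theta$ ranges over probability vectors with $\theta_t\le a$ for $t\in I$.

> **Algorithm 1: Multiple Merging Steps**
>
> 1. Let $\varphi_0$ apply $A$ to the first $k$ entries of a record, and return a fixed model if there are fewer.
> 2. For $q=0,\dots,Q-1$, let $\varphi_{q+1}=M\varphi_q$.
> 3. Draw $X_1,\dots,X_n$ from $S$, and keep each independently with probability $1/(Q+1)$.
> 4. Output $\varphi_Q$ of the kept record.

Drawing a hypothesis from the output gives a proper randomized learner with the same expected risk.

## 4 Generalization Analysis

We state the assumptions and then bound stability, optimization error, generalization error and excess error in turn. All proofs are in the Appendix.

### 4.1 Definition and Assumption

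**Definition 2 (Influence).** The law of $S$ has *influence at most $C\ge1$* if the following holds. For every event $E$ that fixes the values of some coordinates, and all $i,z$ with $\Pr(E,Z_i=z)>0$,

$$\sum_{j=1}^N d_{\rm TV}\big(\mathrm{Law}(Z_j\mid E,Z_i=z),\ \mathrm{Law}(Z_j\mid E)\big)\le C .$$

**Definition 3 (Dobrushin matrix).** Fix versions of the conditional laws of each $Z_j$ given the other coordinates, defined for all configurations. For $i\ne j$, let $G_{ji}$ be the supremum of the total variation change in this law caused by changing coordinate $i$ alone. Put $G_{jj}=0$. *Dobrushin's condition* with coefficient $\alpha<1$ says that every row sum of $G$ is at most $\alpha$.

**Assumption 1 (Regularity).** $\mathcal Z$ is countable, and $\mathcal K$ is compact in the product topology.

**Assumption 2 (I.i.d. learnability).** For every distribution $\nu$ on $\mathcal Z$,

$$\mathbb E_{T\sim\nu^k}\langle A(T),\nu\rangle\le\Phi(\nu)+\varepsilon .$$

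**Remark 1.** Definition 2 is a form of $\ell_\infty$-independence [17, 18]. Assumption 1 holds on countable $\mathcal Z$ when $\mathcal H$ is a compact metric space and each $\ell(\cdot,z)$ is continuous. On finite $\mathcal Z$, any $\mathcal K$ may be replaced by its closure at arbitrarily small cost. No bound below depends on $|\mathcal Z|$ or $|\mathcal H|$.

### 4.2 Generalization Error and Excess Error

**Stability.** Consider a path of records in which each consecutive pair has the form $\{y,y-s\}$, with $s$ in the support of $y$. We call such a pair a *link* with *upper record* $y$ and *label* $s$.

**Theorem 1 (Stability of the sampling process).** Suppose $S$ has influence at most $C$. Let $\kappa\ge C/N$ and let $n$ be any positive integer. One can jointly construct a point $X_0$ and a path of records from $X$ to $X'$, both with support $[n]$, with these properties.

1. $(X_0,X)$ has the law of $(X_0,X_{1:n})$ from Section 3.1. The record $X'$ has the law of $X$ and is independent of $X_0$.
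2. Each link has a nonempty *type* $\tau\subseteq[n]$. Its label is $\max\tau$, and its upper record has support $([n]\setminus\tau)\cup\{\max\tau\}$. The expected number of links with type $\tau$ and upper record $y$ is at most $(2\kappa)^{|\tau|}\pi(y)$.
3. The set $D$ of labels satisfies $\Pr(|D|>Q)\le(3^{Q/2}n\kappa)^{Q+1}$ for every integer $Q\ge0$.

**Lemma 1 (Generalization via on-average stability).** In the setting of Theorem 1, every $g$ as in Definition 1 satisfies

$$\big|\mathbb E\langle g(X_{1:n}),\mu_S-P\rangle\big|\le\sum_{r=1}^n\binom nr(2\kappa)^r\,\mathrm{stab}_{n+1-r}(g).$$

**Optimization error.** On a known measure, $A$ is an optimizer that inspects only a small part of its input. This limits how far subsampling can lower the optimal value. Write

$$\eta=2^{-Q^2},\qquad \delta=(Q+1)(\varepsilon+\eta).$$

With $n,a$ as in (3.1) and $I\subseteq[n]$, call nonnegative measures $(w_t)_{t\in I\cup\{0\}}$ *admissible* if $w=\sum_tw_t$ has mass one and $|w_t|\le a$ for $t\in I$.

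**Theorem 2 (Optimization error under subsampling).** Suppose Assumptions 1 and 2 hold and $(w_t)$ is admissible. Let $J$ contain each element of $I$ independently with probability $r\in[\frac1{Q+1},\frac12]$. Then

$$\mathbb E\,\Phi\Big(w_0+\frac1r\sum_{t\in J}w_t\Big)\ge\Phi(w)-\delta .$$

**Generalization bound.** Let $\mathcal F$ be a class of functions from a countable $\mathcal Z$ to $[-1,1]$. With independent uniform signs $\sigma_t$, define

$$\|\nu\|_{\mathcal F}=\sup_{f\in\mathcal F}|\langle f,\nu\rangle|,\qquad \rho_m=\sup_{z_1,\dots,z_m}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1m\sum_{t=1}^m\sigma_tf(z_t)\Big| .$$

**Theorem 3 (Generalization error).**

1. If $S$ has influence at most $C$, then $\mathbb E\|\mu_S-P\|_{\mathcal F}\le36\,\rho_{\lceil N/C\rceil}$.
2. Under Dobrushin's condition, $\mathbb E\|\mu_S-P\|_{\mathcal F}\le350\,\rho_{\lceil(1-\alpha)N/2\rceil}$.

**Remark 2 (VC classes).** A class of VC dimension $d\ge1$ has $\rho_m=O(\sqrt{d/m})$ [19]. Under Dobrushin's condition, every empirical risk minimizer therefore has excess error $O\big(\sqrt{d/((1-\alpha)N)}\big)$. Our $\rho_m$ is a worst-case complexity, so Theorem 3 does not subsume distribution-dependent bounds under stronger conditions.

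The main theorem needs no uniform convergence.

**Theorem 4 (Excess error).** Suppose Assumptions 1 and 2 hold, $S$ has influence at most $C$, and $N\ge64^Q\,Ck$. Then the output $\hat g$ of Algorithm 1 satisfies

$$\mathbb E R(\hat g)-\Phi(P)\le5Q^2\big(\varepsilon+2^{-Q^2}\big).$$

**Remark 3 (Rates are preserved).** Taking $Q=\max\{3,\lceil\sqrt{\log_2(1/\varepsilon)}\rceil\}$ gives the statement in the abstract.

Now suppose the i.i.d. rate is $(d/k)^\beta$, with $d\ge1$ and $0<\beta\le1$, and let $x=N/(Cd)\ge2$. Take $Q=\max\{3,\lceil\sqrt{\log_2x}\rceil\}$ and $k=\lfloor N/(64^QC)\rfloor$. The excess error is at most

$$x^{-\beta}\,2^{O(\sqrt{\log x})}=(Cd/N)^{\beta-o(1)}.$$

If $k=0$, this bound is trivial.

**Remark 4 (Comparison with subsampling).** Each observation moves $p$ by at most $C/N$ in total variation, and

$$\mathbb E\langle A(X_{1:k}),p(\cdot\mid X_{1:k})\rangle=\mathbb E\langle A(X_{1:k}),\mu_S\rangle\le\Phi(P)+\varepsilon.$$

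Running $A$ on a subsample thus has excess error at most $\varepsilon+Ck/N$. This guarantee needs $N\ge Ck/\varepsilon$. Theorem 4 reduces the factor $1/\varepsilon$ to $\varepsilon^{-o(1)}$.

**Remark 5 (The factor $C$ is necessary).** Let $C$ divide $N$, and repeat each of $N/C$ i.i.d. points $C$ times. This law has influence at most $C$, and a learner for it is an i.i.d. learner with $N/C$ samples. For every problem, the minimax excess error is therefore at least the i.i.d. minimax error at sample size $N/C$.

## 5 Examples

**High-temperature fields.** If every column sum of $G$ is at most $\alpha<1$, then (A.3) gives $C\le1/(1-\alpha)$. An Ising model with symmetric couplings $J_{ij}$ has $G_{ji}\le\tanh|J_{ij}|$. Theorem 4 therefore applies whenever $\max_i\sum_j\tanh|J_{ij}|<1$, on any graph and with any external fields.

**Sampling without replacement.** Suppose $f$ coordinates are free and $m\ge f$ distinct items remain. Fixing one more coordinate changes each other free marginal by $1/m$. Hence $C\le2$, even for a random permutation, where Dobrushin's condition fails.

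## 6 Conclusion

Under bounded influence, every bounded-loss problem satisfying Assumption 1 keeps the exponent of its i.i.d. rate, with effective sample size $N/C$. Uniform convergence holds up to a constant, including under Dobrushin's condition.

**Limitation.** We do not know whether the subpolynomial overhead in Theorem 4 is necessary. That theorem bounds the influence *of* each agent, so it covers the column-sum and symmetric forms of Dobrushin's condition. Only Theorem 3 covers the row-sum form alone. The guarantees hold in expectation, and $A$ must output mixtures over the comparison class. Algorithm 1 is not computationally efficient in general.

# Appendix

## A Proof of Stability and Generalization Error

### A.1 Proof of Theorem 1

**The mixing matrix.** Conditioning on a record fixes some coordinates of $S$. The label of a further draw is uniform. Definition 2 therefore gives

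$$d_{\rm TV}\big(p(\cdot\mid b+x),p(\cdot\mid b)\big)\le\kappa\quad\text{whenever }\pi(b+x)>0.\tag{A.1}$$

Define

$$W_b(x,x')=p(x\mid b)\,\big|p(x'\mid b+x)-p(x'\mid b)\big|,$$

with value zero when $p(x\mid b)=0$. This is the absolute difference between the joint law of two further draws and the product of their marginals, so it is symmetric. By (A.1), row $x$ sums to at most $2\kappa p(x\mid b)$. Symmetry gives the same bound for columns:

$$\sum_xW_b(x,x')\le2\kappa\,p(x'\mid b).\tag{A.2}$$

**Construction.** Begin with a path of two records. The first holds $X_0\sim p(\cdot\mid\emptyset)$ at position $0$, and the second is empty. Give this link type $\emptyset$.

At step $t=1,\dots,n$, draw an entry from $p(\cdot\mid y)$ for each record $y$ on the path, and append it at position $t$. Couple the draws at consecutive records maximally. This can be done by sampling them in order along the path.

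If both ends of a link receive the same entry, it remains a link. Otherwise the link *splits*. Suppose its upper record $b+x$ receives $x'$ and its lower record $b$ receives $x''\ne x'$. Insert two records to obtain

$$b+x+x'\ \ -\ \ b+x'\ \ -\ \ b\ \ -\ \ b+x''.$$

The first of these three links continues the old one and keeps its label and its type $\tau$. The other two are its children, with label $t$ and type $\tau\cup\{t\}$. All records have positive $\pi$, and their supports are as claimed by induction.

**Property 1.** Given the past, each end of the path is extended according to its own predictive law. The first record thus has the law of $X_{0:n}$. The last record $X'$ has the law of $X_{1:n}$ conditionally on $X_0$. The link of type $\emptyset$ always comes first and erases position $0$. Removing it at the end leaves a path from $X$ to $X'$.

**Property 2.** We prove the bound at every step, including for type $\emptyset$. It holds initially.

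A continuing link has its upper record $y$ extended by $x'\sim p(\cdot\mid y)$, whether or not it splits. Since $\pi(y)p(x'\mid y)=\pi(y+x')$, the bound is preserved.

Under a maximal coupling, a link $\{b+x,b\}$ produces a child with upper record $b+x'$ with probability $|p(x'\mid b+x)-p(x'\mid b)|$. The positive part accounts for one child and the negative part for the other. The expected number of such children of type $\tau\cup\{t\}$ is therefore at most

$$(2\kappa)^{|\tau|}\pi(b)\sum_xW_b(x,x')\le(2\kappa)^{|\tau|+1}\pi(b+x'),$$

by (A.2).

**Property 3.** The set $D$ consists of the steps at which some link splits. After $i$ such steps there are at most $3^i$ links. By (A.1), the next step then has a split with conditional probability at most $3^i\kappa$. Summing over the first $Q+1$ split times gives

$$\Pr(|D|>Q)\le n^{Q+1}\prod_{i=0}^Q3^i\kappa=(3^{Q/2}n\kappa)^{Q+1}.\qquad\square$$

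### A.2 Proof of Lemma 1

By Property 1,

$$\mathbb E\langle g(X_{1:n}),\mu_S-P\rangle=\mathbb E\big[g(X)(X_0)-g(X')(X_0)\big].$$

Telescope along the path, bounding the contribution of a link $\{y,y-s\}$ by $\|g(y)-g(y-s)\|_\infty$. By Property 2 and exchangeability, a type of size $r$ contributes at most $(2\kappa)^r\mathrm{stab}_{n+1-r}(g)$ in expectation. There are $\binom nr$ such types. $\square$

### A.3 Proof of Theorem 3

Replace $\mathcal F$ by the pointwise closure of $\mathcal F\cup(-\mathcal F)$. This changes neither the seminorm nor $\rho_m$, and ensures that maximizers exist. By Jensen's inequality, $m\rho_m$ is nondecreasing.

**Part 1.** We may assume $C\le N$. Put $\kappa=C/N$ and, in this proof, $n=\lceil1/\kappa\rceil$.

For a record $T$, let $\nu_T$ place mass $2/n$ on each entry. Let $\psi(T)\in\mathcal F$ maximize $\langle f,\nu_T-P\rangle$, chosen as a function of $\nu_T$. Put $g=B\psi$. The triangle inequality gives

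$$\langle\psi(T),\mu_S-P\rangle\ge\|\mu_S-P\|_{\mathcal F}-2\|\nu_T-\mu_S\|_{\mathcal F}.$$

Let $T$ keep the positions of $X_{1:n}$ with $\sigma_t=1$. Then $\nu_T$ gives weight $(1+\sigma_t)/n$ to $X_t$. Conditionally on $S$ the draws are i.i.d., so symmetrization gives $\mathbb E\|\nu_T-\mu_S\|_{\mathcal F}\le2\rho_n+\rho_n$. Hence

$$\mathbb E\|\mu_S-P\|_{\mathcal F}\le6\rho_n+\mathbb E\langle g(X_{1:n}),\mu_S-P\rangle .$$

For a record $y$ with $m\le n$ entries, we have $g(y)-g(y-t)=\mathbb E_\sigma[\sigma_t\psi(T)]$, where $T$ is now the sub-record of $y$ selected by $\sigma$. For any points $z_t$ and signs $b_t$,

$$\sum_tb_t\big(g(y)-g(y-t)\big)(z_t)\le\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_t\sigma_tb_tf(z_t)\le n\rho_n .$$

Thus $\mathrm{stab}_{n+1-r}(g)\le n\rho_n/(n+1-r)\le r\rho_n$. Lemma 1 bounds the remaining term by

$$2\kappa n(1+2\kappa)^{n-1}\rho_n\le4e^2\rho_n\le30\rho_n .$$

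**Part 2.** Let $\Gamma=\sum_{q\ge0}G^q$. Dobrushin's comparison bound [20] states that if all row sums, or all column sums, of $G$ are below one, then

$$d_{\rm TV}\big(\mathrm{Law}(Z_j\mid E,Z_i=z),\mathrm{Law}(Z_j\mid E)\big)\le\Gamma_{ji}.\tag{A.3}$$

For completeness, take the conditional laws for two feasible values of $Z_i$. Starting from any coupling, run maximally coupled single-site updates on the free coordinates. A Cesàro limit is an invariant coupling. Its vector $u$ of disagreement probabilities satisfies $u\le Gu+\mathbf e_i$, so $u\le\Gamma\mathbf e_i$. Averaging over the second value gives (A.3).

The row sums of $\Gamma$ are at most $C_0=1/(1-\alpha)$. In any set $U$ of agents, at least half of the $i\in U$ therefore satisfy $\sum_{j\in U}\Gamma_{ji}\le2C_0$. Remove these agents and repeat. This partitions $[N]$ into groups $V_0,V_1,\dots$ with $|V_s|\le2^{-s}N$. By (A.3), the marginal law of each group has influence at most $2C_0$.

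For $m\le n$, repeat each of $m$ points $b=\lfloor n/m\rfloor$ times. Jensen's inequality and Khintchine's inequality $\mathbb E|\sigma_1+\dots+\sigma_b|\ge\sqrt{b/2}$ give $n\rho_n\ge\sqrt{b/2}\,m\rho_m$. Hence $\rho_m\le2\sqrt{n/m}\,\rho_n$.

Apply this with $n=\lceil N/(2C_0)\rceil$ and $m=\lceil|V_s|/(2C_0)\rceil$, for which $n/m\le2N/|V_s|$. Part 1 and the triangle inequality give

$$\mathbb E\|\mu_S-P\|_{\mathcal F}\le36\cdot2\sqrt2\,\rho_n\sum_{s\ge0}2^{-s/2}\le350\rho_n.\qquad\square$$

## B Proof of Optimization Error and Excess Error

Throughout, $n$ and $a$ are given by (3.1). Since $Q\ge3$, we have $Q+1\le2^{Q-1}$ and $na\le1/2$.

A binomial or Poisson variable with mean at least $2\cdot4^Qk$ is below $k$ with probability at most $e^{-4^Q/4}\le\eta$, by the Chernoff bound. So on an i.i.d. sample of such an independent random size, $\varphi_0$ has excess error at most $\varepsilon+\eta$.

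### B.1 Proof of Theorem 2

Put $q=2^{-Q}$ and $J_0=J$. Obtain $J_{i+1}$ by keeping each element of $J_i$ independently with probability $q$. Let $\nu_0=w_0+r^{-1}\sum_{t\in J}w_t$ and $\nu_i=\mathbb E[\nu_0\mid J_i]$. Explicitly,

$$\nu_i=\Big(w_0+\frac{r_i}r\sum_{t\in I}w_t\Big)+\frac{1-r_i}r\sum_{t\in J_i}w_t,\qquad r_i=\frac{r(1-q^i)}{1-rq^i}.\tag{B.1}$$

We have $\mathbb E[\nu_i\mid J_{i+1}]=\nu_{i+1}$, $\mathbb E|\nu_i|=1$, and $|\nu_i|\ge|w_0|\ge1-na\ge1/2$.

Set $\lambda=qr/a$. We generate a Poisson sample of intensity $\lambda\nu_i$ using only $J_{i+1}$. Such a sample is a union of independent pieces, one for the deterministic bracket in (B.1) and one for each $t\in J_i$. The piece for $t$ has expected size at most $q$, so it is nonempty with probability at most $q$. Its law is therefore a mixture of the empty sample, with weight $1-q$, and some law $\Lambda_t$, with weight $q$.

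Generate the bracket's piece, and add an independent draw from $\Lambda_t$ for each $t\in J_{i+1}$. Conditionally on $J_i$, the result is Poisson with intensity $\lambda\nu_i$. Its mean size is at least

$$\frac\lambda2\ge\frac{16^Qk}{8(Q+1)}\ge2\cdot4^Qk .$$

In random order, and given the size, its entries are i.i.d. from $\nu_i/|\nu_i|$. Let $g$ be the output of $\varphi_0$ on them. Since $g$ is independent of $J_i$ given $J_{i+1}$,

$$\mathbb E\Phi(\nu_{i+1})\le\mathbb E\langle g,\nu_{i+1}\rangle=\mathbb E\langle g,\nu_i\rangle\le\mathbb E\Phi(\nu_i)+\varepsilon+\eta .$$

Finally, (B.1) gives $\nu_Q\ge(1-q^Q)w$, so $\Phi(\nu_Q)\ge\Phi(w)-\eta$. Summing over $i<Q$ proves the theorem. $\square$

### B.2 Proof of Two Key Lemmas

Let $y$ have support $I$, and let $J$ keep each position independently with probability $r$. For any rule $\varphi$,

$$\sum_{t\in I\cup\{0\}}\mathbb E\langle\varphi(y_J-t),w_t\rangle=\mathbb E\Big\langle\varphi(y_J),\ w_0+\frac1{1-r}\sum_{t\in I\setminus J}w_t\Big\rangle .\tag{B.2}$$

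Indeed, $J\setminus\{t\}$ has the law of $J$ conditioned on $t\notin J$.

**Lemma 2 (Merging).** For every rule $\varphi$, record $y$ and admissible $(w_t)$,

$$\langle M\varphi(y),w\rangle\le\sum_{t\in I\cup\{0\}}\langle B\varphi(y-t),w_t\rangle+\delta .$$

*Proof.* Apply (B.2) with $r=1/2$, and then apply Theorem 2 to $I\setminus J$. This gives $\sum_t\langle g_t,w_t\rangle\ge\Phi(w)-\delta$. Hence, for each admissible family,

$$\min_{g\in\mathcal K}\sum_t\langle g-g_t,w_t\rangle\le\delta .$$

Fan's minimax theorem [21] exchanges a minimum over a compact convex set with a supremum over a convex set, provided the payoff is affine in each argument and continuous in the first. These conditions hold by Assumption 1 and dominated convergence. So a single $g$ works for all admissible families. The supremum of the payoff over those families is exactly (3.2), so $M\varphi(y)$ is such a $g$. $\square$

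Now apply Theorem 1 with $\kappa=64^{-Q}/k\ge C/N$. Then $n\kappa=4^{-Q}$, and

$$\Pr(|D|>Q)\le(\sqrt3/4)^{Q(Q+1)}\le\eta .$$

List $D$ as $d_1,d_2,\dots$ in order of first appearance on the path from $X$ to $X'$. Let $D_l$ consist of the first $l$ labels, or all of them if there are fewer.

Draw fresh independent uniform marks $u_t\in[0,1]$. Let $O_l(s)$ be the restriction of $X$ to $\{t:u_t\le s\}\setminus D_l$, and put

$$L_l(s;\varphi)=\mathbb E\,\varphi(O_l(s))(X_0).$$

Define $O'_l$ and $L'_l$ in the same way from $X'$, walking the path backwards and using the same marks.

Given $O_l(s)=y$ with support $I$, split the conditional law $w$ of the value of $X_0$ as follows. For $t\in I$, let $w_t$ be the part on which $d_{l+1}=t$. Let $w_0$ be the remainder.

**Lemma 3 (One erasure).** Let $l<Q$ and $s\le1/2$. The family $(w_t)$ is admissible, and every rule $\varphi$ satisfies

$$L_l(s;M\varphi)\le L_{l+1}(s/2;\varphi)+\delta .\tag{B.3}$$

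The same holds for the primed quantities.

*Proof.* Suppose $X_I=y$ and $t$ is the first label in $I$ met on the path. Just before that link, the record still agrees with $y$ on $I$. It contains position $t$, so it is the link's upper record. Summing Property 2 over types with maximum $t$ and over extensions of $y$ bounds the probability of this event by

$$2\kappa(1+2\kappa)^{t-1}\pi(y)\le3\kappa\,\pi(y).$$

In particular,

$$\Pr(X_I=y,\ D\cap I=\emptyset)\ge(1-3\kappa n)\pi(y)\ge\pi(y)/2.$$

Given the path, the probability that $O_l(s)=y$ is

$$\mathbf 1\{X_I=y,\ D_l\cap I=\emptyset\}\;s^{|I|}(1-s)^{n-|I|-|D_l|}.$$

Since $1\le(1-s)^{-|D_l|}\le2^l$, for $t\in I$ we obtain

$$|w_t|=\Pr(d_{l+1}=t\mid O_l(s)=y)\le6\cdot2^l\kappa\le a .$$

Given the path, $X_0$ and $O_l(s)=y$, the record $O_{l+1}(rs)$ is obtained by keeping each position of $y$ independently with probability $r$ and then erasing $d_{l+1}$. Therefore

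$$L_{l+1}(rs;\varphi)=\mathbb E_y\big[\text{left side of (B.2)}\big].\tag{B.4}$$

Averaging Lemma 2 over $y$ and using (B.4) with $r=1/2$ gives (B.3). The argument does not depend on the direction of the path. $\square$

### B.3 Proof of Theorem 4

Put $v=\mathbb E\Phi(\mu_S)$. By concavity, $v\le\Phi(P)$. Let $r=1/(Q+1)$ and $s_0=2^{-Q}r$.

**Step 1: Erasures do not help any rule much.** The pair $(X_0,X)$ has the law of independent draws from $S$. Hence $L_0(s;\varphi)\ge v$ for every rule $\varphi$. For $l<Q$, applying (B.3) $l$ times gives

$$L_l(2^{-Q};\varphi)\ge L_0(2^{l-Q};M^l\varphi)-l\delta\ge v-l\delta .$$

Choose $\varphi(y)$ to minimize the loss under the conditional law $w$ given $O_l(2^{-Q})=y$. This yields

$$\mathbb E_y\Phi(w)\ge v-l\delta .\tag{B.5}$$

**Step 2: Erasures do not hurt $\varphi_0$ much.** Let $e_l=L_l(s_0;\varphi_0)-v$. Since $ns_0=8^Qk/(Q+1)\ge2\cdot4^Qk$, we have $e_0\le\varepsilon+\eta$.

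Fix $l<Q$ and condition on $O_l(2^{-Q})=y$. The measure in (B.2) can be written as

$$w_0+\frac1{1-r}\sum_{t\in I\setminus J}w_t=\Big(1+\frac1Q\Big)w-\frac1Q\Big(w_0+\frac1r\sum_{t\in J}w_t\Big).$$

Pair both sides with $\varphi_0(y_J)$ and average over $J$ and $y$.

- The left side gives $L_{l+1}(s_0;\varphi_0)$, by (B.4).
- The measure $w$ gives $L_l(s_0;\varphi_0)$.
- The last bracket gives at least $\mathbb E_y\Phi(w)-\delta\ge v-Q\delta$, by Theorem 2 and (B.5).

Thus $e_{l+1}+Q\delta\le(1+1/Q)(e_l+Q\delta)$. After $Q$ steps,

$$e_Q+Q\delta\le3(\varepsilon+\eta+Q\delta).\tag{B.6}$$

**Step 3: Merging restores the erased positions.** The records $X$ and $X'$ agree outside $D$. When $|D|\le Q$, it follows that $O_Q(s_0)=O'_Q(s_0)$. Hence

$$L'_Q(s_0;\varphi_0)\le v+e_Q+\eta .$$

Applying the primed form of (B.3) $Q$ times gives

$$L'_0(r;\varphi_Q)\le L'_Q(s_0;\varphi_0)+Q\delta\le v+e_Q+Q\delta+\eta .$$

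The record $O'_0(r)$ has the law of the record kept by Algorithm 1. It is independent of $X_0$, whose value has law $P$. So the left side equals $\mathbb ER(\hat g)$. Combining this with (B.6), $v\le\Phi(P)$ and $\delta=(Q+1)(\varepsilon+\eta)$ gives

$$\mathbb ER(\hat g)-\Phi(P)\le(3Q^2+3Q+4)(\varepsilon+\eta)\le5Q^2\big(\varepsilon+2^{-Q^2}\big).\qquad\square$$
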